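\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref,cleveref}
\allowdisplaybreaks

\def\G{\mathcal{G}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\cJ{\mathcal{J}}
\def\cO{\mathcal{O}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\Eh{\widehat{\mathbb{E}}}
\def\PP{\mathbb{P}}
\def\ee{\mathsf{e}}
\def\bz{\bm{z}}
\def\bzs{\bm{z}_{\star}}
\def\bu{\bm{u}}
\def\bv{\bm{v}}
\def\bw{\bm{w}}
\def\bg{\bm{g}}
\def\bh{\bm{h}}
\def\ba{\bm{a}}
\def\BA{\bm{A}}
\def\BB{\bm{B}}
\def\BU{\bm{U}}
\def\BV{\bm{V}}
\def\BX{\bm{X}}
\def\BI{\bm{I}}
\def\BSigma{\bm{\Sigma}}
\def\fro{\mathrm{F}}
\def\Re{\mathrm{Re}}
\def\Var{\mathrm{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
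\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\Crefname{assumption}{Assumption}{Assumptions}

\begin{document}

\title{The Price of Outliers in Ill-conditioned Hankel Matrix Recovery:\\ A Statistical--Computational Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many random entries are needed to recover an incoherent rank-$r$ Hankel matrix stably, when each observation is an outlier with probability $\alpha<1/2$ and the condition number is arbitrary. The question has two answers. Up to logarithmic factors, $r$ samples determine the matrix at every fixed outlier rate below $1/2$. A linearly convergent, polynomial-time algorithm succeeds with $r+\alpha r^2$ samples. The extra term is unavoidable in the statistical query model, in which our algorithm can be run: at the accuracy of $\alpha r^{2-\varepsilon}$ samples, every algorithm needs $n^{\Omega(\log n)}$ queries, where the signal length $n$ is polynomial in $r$. In this model, robust Hankel recovery therefore has a statistical--computational gap, which opens at $\alpha\approx 1/r$ and is quadratic at constant outlier rates.
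\end{abstract}

\section{Introduction}
Sums of a few complex exponentials arise in array processing, spectroscopy and system identification. They are often observed at few positions and through unreliable sensors. Such a signal $\bm{x}\in\C^n$ gives a Hankel matrix $\BX=[x_{i+j-1}]\in\C^{n_1\times n_2}$ of low rank. We use the balanced shape $n_1=\lceil n/2\rceil$, $n_2=n+1-n_1$, so the $t$-th antidiagonal has $\varsigma_t=\min\{t,n+1-t\}$ entries. Following \cite{HSNLD}, we work with the reweighted vector $z_t=\sqrt{\varsigma_t}\,x_t$ and the isometry $\G:\bz\mapsto\BX$, whose adjoint is
\[
[\G^*\bm{E}]_t=\varsigma_t^{-1/2}\sum_{i+j=t+1}E_{ij}.
\]

Cai, Huang, Lu and You \cite{HSNLD} treat missing data, outliers and ill-conditioning together. Their algorithm HSNLD converges at a rate independent of the condition number $\kappa$. For bounded incoherence, its guarantee needs $m\gtrsim r^2\kappa^4\log n$ samples and an outlier fraction $\alpha\lesssim 1/(r\kappa^2)$. Their experiments go far beyond this range. They place outliers at random, at constant rates, and chart the phase transitions in $(m,\alpha)$, $(r,\alpha)$ and $(m,r)$.

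This paper determines the worst-case form of that phase diagram. When computation is free, randomly placed outliers cost almost nothing. For efficient algorithms in the statistical query model, they cost an additional $\alpha r^2$ samples.

\subsection{Assumptions}
Let $\bzs$ be the ground truth. Throughout, $n\ge4$, $1\le r\le n_1$, $\mu\ge1$ and $\mu r\le n$.

\begin{assumption}[Uniform sampling]\label{amp:sampling}
The positions $t_1,\dots,t_m$ are independent and uniform on $[n]$.
\end{assumption}

\begin{assumption}[$\mu$-incoherence]\label{amp:incoherence}
The matrix $\G\bzs$ has rank at most $r$, and its compact SVD $\BU_\star\BSigma_\star\BV_\star^*$ satisfies
\[
\max\{\|\BU_\star\|_{2,\infty}^2,\|\BV_\star\|_{2,\infty}^2\}\le\tau:=2\mu r/n.
\]
We write $\cS(r,\mu)$ for the set of these vectors, including $\bm{0}$.
\end{assumption}

\begin{assumption}[Randomly placed outliers]\label{amp:outliers}
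The flags $\xi_1,\dots,\xi_m$ are Bernoulli variables of mean $\alpha\in[0,1/2)$, independent of each other and of the positions. If $\xi_i=0$, the observation $f_i$ satisfies $|f_i-[\bzs]_{t_i}|\le\zeta$. If $\xi_i=1$, it is arbitrary. The flags are not observed.
\end{assumption}

The first two assumptions are those of \cite{HSNLD}, with the shape factor $c_s$ replaced by its upper bound $2$. The third matches the placement of outliers in their experiments and allows dense noise of size $\zeta$. In our upper bounds, the signal, the noise and the outlier values may all be chosen after the positions and flags are drawn. No bound on $\kappa$ and no frequency separation is assumed.

Some restriction on the outlier positions is necessary. The comb $x_t=\mathbf{1}\{t\equiv1\bmod r\}$ gives a member of $\cS(r,2)$ supported on at most a fraction $2/r$ of $[n]$. An adversary who picks the positions can erase it once $\alpha\gtrsim1/r$. The same example shows that $m\gtrsim r$ is necessary even without outliers.

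\subsection{Notation}
Bold lowercase and capital letters are vectors and matrices. The norms $\|\cdot\|_\fro$ and $\|\cdot\|_{2,\infty}$ are the Frobenius norm and the largest Euclidean norm of a row. We set $[n]=\{1,\dots,n\}$ and $\ee(u)=\exp(2\pi\imath u)$. Logarithms are natural unless marked. The symbol $\Eh$ is the average over the samples; for example, $\Eh|v_t|^2=\frac1m\sum_i|v_{t_i}|^2$. The letter $C$ denotes absolute constants that may vary, and $C_0$ is a sufficiently large absolute constant. Finally,
\[
\theta=1-2\alpha,\qquad \Lambda=\log(n/\theta),\qquad \Gamma=3(1+\log n).
\]

\subsection{Related work and contributions}
The fast non-convex methods SAP \cite{SAP}, HSGD \cite{HSGD} and HSNLD \cite{HSNLD} allow arbitrary outlier positions. They are thus limited to $\alpha\lesssim1/(\mu r)$, and their sample bounds are at least quadratic in $r$. For randomly placed outliers at a small constant rate, Robust-EMaC \cite{EMaC} succeeds with $m\gtrsim\mu^2r^2\log^3n$. Bounds nearly linear in the sparsity are known when the signal itself is partly random, for instance when it has random signs \cite{Li,NT,FTWZ}. Outlier rates up to $1/2$ were reached for polynomials in \cite{KKP}, and for Fourier-sparse functions with frequencies on a grid in \cite{CD}, with a number of samples polynomial in the sparsity. Recent work on near-optimal non-convex completion \cite{CLY} and on Fourier interpolation without a frequency gap \cite{CCSW} concerns data without gross outliers.

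For unstructured matrices, Chen \cite{Chen} showed that low-rank plus sparse decomposition inherits a computational barrier from the planted clique problem. That argument uses independent corruptions of the matrix entries and does not produce Hankel instances. We know of no earlier barrier for Hankel recovery with randomly placed outliers.

Our contributions are the following, with logarithms and powers of $\theta$ suppressed.
\begin{enumerate}[(i)]
\item \emph{Statistical limit.} For every $\alpha<1/2$, $m\gtrsim\mu r$ samples determine every member of $\cS(r,\mu)$, with constant noise amplification (\Cref{thm:stat}).
\item \emph{Polynomial time.} An algorithm built from FFTs and truncated SVDs converges linearly from zero when $m\gtrsim\mu r+\alpha\mu^2r^2$. It uses no resampling, and nothing in its guarantee depends on $\kappa$ (\Cref{thm:fast}).
\item \emph{Computational barrier.} No efficient statistical query algorithm can replace the term $\alpha r^2$ by $\alpha r^{2-\varepsilon}$ (\Cref{thm:hard}). In particular, the exponent $2$ in the bound of \cite{EMaC} cannot be lowered by a stable method of this kind.
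\end{enumerate}

Several tools are borrowed. We use Maurey's empirical method at many scales, as in \cite{RV,HR}, together with Huber's loss \cite{Huber} and the Frank--Wolfe analysis \cite{Jaggi}. Our slow estimator follows the principle of estimation by testing \cite{Birge}. \Cref{lem:fourier} is inspired by Peller's description of nuclear Hankel operators \cite{Peller}. The lower bound uses the framework of \cite{Kearns,FGRVX}. Its instances are high-dimensional versions of the Dirac comb \cite{DS}, with values masked by a Gaussian factor.

\section{Proposed method}
Let $\cA$ be the set of the $8n$ vectors $(\imath^{j}\ee(lt/2n))_{t\in[n]}$ with $0\le j<4$ and $0\le l<2n$. Its convex hull $\cC$ is symmetric, and $\|\bv\|_\infty\le1$ on $\cC$. The method rests on one observation: after a suitable low-rank step, the current error lies in a small multiple of $\cC$, whatever the condition number. Each iteration then becomes a robust regression over $\cC$. Set
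\begin{equation}\label{eq:param}
K=10^7\,\Gamma^2\mu r,\qquad \ell=\frac{\theta}{1+\alpha K},\qquad M=\frac{K+\alpha K^2}{\theta^2},
\end{equation}
and let $\psi$ be the projection of $\C$ onto the disc $\{|u|\le\ell\}$. We have not optimized constants or logarithms.

\begin{algorithm}[h]
\caption{Hankel Clipped Pursuit}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} samples $(t_i,f_i)$; parameters $r,\mu,\alpha$; any bound $\rho\ge\|\bzs\|_2$ with $\rho>0$.
\State $\bz_0=\bm{0}$
\For{$k=0,1,\dots$}
  \State $\BU\BSigma\BV^*=\mathrm{SVD}_r(\G\bz_k)$,\quad $\bu=\G^*\big(\BU\BSigma\,\mathrm{Trim}(\BV)^*\big)$
  \State $R=10\,\Gamma\sqrt{\tau}\,2^{-k}\rho$,\quad $y_i=(f_i-u_{t_i})/R$,\quad $\bv=\bm{0}$
  \For{$\lceil 2M\log M\rceil$ steps}
    \State choose $\ba\in\cA$ maximizing $c(\ba)=\Eh\,\Re\big(\overline{a_t}\,\psi(y-v_t)\big)$
    \State $\bv\gets(1-1/M)\bv+\ba/M$
  \EndFor
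  \State $\bz_{k+1}=\bu+R\bv$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Low-rank step.}
The singular values in $\BSigma$ are in nonincreasing order. The map $\mathrm{Trim}$ keeps, in each row, the longest initial segment of norm at most $2\sqrt\tau$, and sets the rest to zero. Rescaling a whole row would disturb the leading singular directions and bring in $\kappa$. Trimming removes the weakest directions first.

\smallskip
\noindent\textbf{Clipped pursuit.}
Each inner step clips the residuals, computes all the correlations $c(\ba)$ by one FFT, and moves toward the best atom. An outer iteration costs one truncated SVD and $\cO(M\log M\,(n\log n+m))$ further flops.

\smallskip
\noindent\textbf{A slow estimator.}
For $j\ge1$, \Cref{lem:net} gives a finite set $\cN_j$ that approximates $\cC$ within $2^{-j}$ in the maximum norm. Put $\pi_j=C_14^j\log^2n/(\theta^2m)$, where $C_1$ is the absolute constant of \Cref{lem:tests}. A \emph{test set} is a set of the form
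\[
S=\{t:|g_t|>2\cdot2^{-j}\},\qquad j\ge1,\quad \bg\in\cN_j,\quad |S|\ge\pi_jn.
\]
A \emph{majority fit} is any $\widehat{\bz}\in\cS(r,\mu)$ such that, for every test set $S$, more than half of the samples with $t_i\in S$ satisfy $|f_i-\widehat z_{t_i}|\le\zeta$. We make no efficiency claim for this estimator.

\section{Theoretical results}
All proofs are in \Cref{sec:proofs}. Since $\G$ is an isometry, $\|\bz-\bzs\|_2$ is also the Frobenius error of the Hankel matrix.

\subsection{Recovery guarantees}

\begin{theorem}[Statistical limit]\label{thm:stat}
Let \Cref{amp:sampling,amp:incoherence,amp:outliers} hold with $m\ge C_0\theta^{-2}\mu r\Lambda^5$. With probability at least $1-n^{-2}$, simultaneously for all $\bzs$ and all permitted observations, a majority fit exists and every majority fit obeys
\[
\|\widehat{\bz}-\bzs\|_2\le20\sqrt n\,\zeta .
\]
\end{theorem}

\begin{theorem}[Polynomial time]\label{thm:fast}
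Let \Cref{amp:sampling,amp:incoherence,amp:outliers} hold with
\[
m\ge C_0\,\theta^{-2}\big(\mu r+\alpha\mu^2r^2\big)\Lambda^8 .
\]
With probability at least $1-2n^{-2}$, simultaneously for all $\bzs$ and all permitted observations, \Cref{algo} satisfies
\begin{equation}\label{eq:conv}
\|\bz_k-\bzs\|_2\le2^{-k}\rho\qquad\text{for every $k$ with}\quad 2^{-k}\rho\ge10^6\,\Gamma\sqrt{\mu rn}\,\zeta/\theta .
\end{equation}
This remains true if up to $\theta m/K$ further observations, at arbitrary positions, are corrupted.
\end{theorem}

\begin{remark}
For $\zeta=0$ the iterates converge to $\bzs$. Taking $\alpha=0$ and using the last sentence covers the model of \cite{HSNLD}: an adversarial fraction of order $1/(\mu r\log^2n)$ is tolerated, with a sample size nearly linear in $\mu r$. Our bounds carry more logarithms than those of \cite{HSNLD}, but no power of $\kappa$.
\end{remark}

\subsection{The computational barrier}
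Call a law $P$ of the pair $(t,f)$ \emph{admissible} for $\bzs$ if $t$ is uniform and there is a Bernoulli flag $\xi$ of mean $\alpha$, independent of $t$, such that $|f-[\bzs]_t|\le\zeta$ whenever $\xi=0$. An \emph{$\mathrm{SQ}(m)$ algorithm} accesses $P$ by submitting measurable functions $q:[n]\times\C\to[0,1]$. For each one it receives a number within
\[
\max\Big\{\frac1m,\sqrt{\frac{\Var_P(q)}{m}}\Big\}
\]
of the mean $Pq$. This is the order of accuracy that $m$ samples provide. The algorithm may be adaptive and randomized, and it may compute without limit between queries. It must succeed for all legal answers. The oracle is at least as accurate as the oracle $\mathrm{VSTAT}(m)$ of \cite{FGRVX}, so our lower bound applies to that one too. Many first-order and convex methods fit the statistical query framework \cite{FGV}, and so does ours.

\begin{proposition}\label{prop:sq}
If $m\ge8M/\theta$, then \Cref{algo} can be run as an $\mathrm{SQ}(m)$ algorithm, with $8n$ queries per inner step, and \eqref{eq:conv} holds for every admissible law.
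\end{proposition}

The lower bound applies to a very weak form of recovery, under very small noise.

\begin{theorem}[Computational barrier]\label{thm:hard}
Fix $\varepsilon\in(0,1)$ and $A\ge4$. There are $c,r_0>0$ with the following property. Let
\[
r\ge r_0,\qquad r^4\le n\le r^A,\qquad \zeta=n^{-A},\qquad 0<\alpha<1/2,\qquad 1\le m\le\alpha r^{2-\varepsilon}.
\]
Suppose that for every $\bzs\in\cS(r,2)$ with $\|\bzs\|_2\le n^2$ and every admissible law, an $\mathrm{SQ}(m)$ algorithm returns, with probability at least $2/3$, a vector $\widehat{\bz}$ with
\begin{equation}\label{eq:weak}
\|\widehat{\bz}-\bzs\|_2\le\tfrac12\|\bzs\|_2+\tfrac1{50}.
\end{equation}
Then it makes more than $n^{c\log n}$ queries in the worst case. This holds even if the outlier values are independent of the signal and have a known law, and the signal is either zero or a sum of undamped exponentials with $\kappa\le n^{A+4}$.
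\end{theorem}

When $m\le r/2$, the comb of period $r$ changes no query by more than $1/m$, so no $\mathrm{SQ}(m)$ algorithm can tell it from zero. Together with the results above, this gives both thresholds.

\begin{corollary}[Phase diagram]
Fix $A\ge4$ and $\alpha_0<1/2$. Let $r\to\infty$ with $r^4\le n\le r^A$ and $\alpha\le\alpha_0$, and consider the recovery task of \Cref{thm:hard}. The least number of samples with which it can be solved is $r^{1+o(1)}$. The least $m$ for which an $\mathrm{SQ}(m)$ algorithm solves it with polynomially many queries is $(r+\alpha r^2)^{1+o(1)}$.
\end{corollary}

A statistical query examines one sample at a time. The same instances also defeat statistics that combine several samples, in the samplewise low-degree sense of \cite{BBHLS}.

\begin{proposition}\label{prop:lowdeg}
In the setting of \Cref{thm:hard}, let $\E_0$ and $\E_1$ be expectations under the null instance and the random planted instance of \Cref{sec:instances}, given the positions $t_1,\dots,t_m$. With probability $1-o(1)$ over the positions, every sum $Q$ of bounded functions, each depending on at most $c\log n$ observations, satisfies
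\[
|\E_1Q-\E_0Q|\le r^{-\varepsilon/4}\sqrt{\Var_0(Q)}.
\]
\end{proposition}

\begin{remark}
The two lower bounds are unconditional within their models. They do not rule out every polynomial-time algorithm. They also use nonzero noise and a large condition number.
\end{remark}

\section{Proofs}\label{sec:proofs}
Let $\phi(u)=|u|^2/2$ for $|u|\le\ell$, and $\phi(u)=\ell|u|-\ell^2/2$ otherwise. This function is convex and $\ell$-Lipschitz on $\C$, and its gradient $\psi$ is $1$-Lipschitz. We shall use
\begin{equation}\label{eq:huber}
\ell|u|-\ell^2/2\le\phi(u)\le\ell|u|,\qquad |\psi(u)|^2\le2\phi(u),\qquad \phi(u)\ge\ell|u|^2/4\ \text{ for }|u|\le2,
\end{equation}
and the following consequences of \eqref{eq:param}:
\begin{equation}\label{eq:ident}
\theta\ell/K=1/M,\qquad (\alpha+1/K)\,\ell^2=1/M .
\end{equation}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:fourier}
For $\BA\in\C^{n_1\times k}$ and $\BB\in\C^{n_2\times k}$,
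\[
\G^*(\BA\BB^*)\in\Gamma\min\big\{\|\BA\|_{2,\infty}\|\BB\|_\fro,\ \|\BA\|_\fro\|\BB\|_{2,\infty}\big\}\,\cC .
\]
\end{lemma}
\begin{proof}
Let $\|\bv\|_W$ be the least value of $\sum_l|c_l|$ over representations $v_t=\sum_{l=0}^{2n-1}c_l\ee(lt/2n)$, $t\in[n]$. This norm is submultiplicative under entrywise products, and $\bv\in\sqrt2\|\bv\|_W\cC$. The sequence $s_t=\sum_{i+j=t+1}[\BA\BB^*]_{ij}$ is a sum of convolutions of columns. Parseval's identity modulo $2n$ and the Cauchy--Schwarz inequality give $\|\bm{s}\|_W\le\|\BA\|_\fro\|\BB\|_\fro$.

Put $\bar n=(n+1)/2$ and $\Delta_N(t)=(1-|t|/N)_+$ for real $N\in[1,\bar n]$. The function $\Delta_N$ is positive definite and agrees with its $2n$-periodization on $\{0,\dots,n\}$. Hence $\|\Delta_N\|_W\le\Delta_N(0)=1$, and the same holds for $\Delta_N(n+1-\cdot)$. Direct integration shows that $\varsigma_t^{-1/2}=\bar n^{-1/2}+w(t)+w(n+1-t)$, where
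\[
w(t)=(t^{-1/2}-\bar n^{-1/2})_+=\frac34\int_1^{\bar n}N^{-3/2}\Delta_N(t)\,dN+\frac12\bar n^{-1/2}\Delta_{\bar n}(t).
\]
The product $\Delta_N\bm{s}$ is unchanged if all but the first $\lfloor N\rfloor$ rows of $\BA$ are set to zero. Therefore $\|\Delta_N\bm{s}\|_W\le\sqrt N\|\BA\|_{2,\infty}\|\BB\|_\fro$. The reflected window involves only the last $\lfloor N\rfloor$ rows and obeys the same bound. Summing,
\[
\|\G^*(\BA\BB^*)\|_W\le\Big(\sqrt{n_2/\bar n}+1+\tfrac32\log\bar n\Big)\|\BA\|_{2,\infty}\|\BB\|_\fro\le\frac{\Gamma}{\sqrt2}\|\BA\|_{2,\infty}\|\BB\|_\fro .
\]
The roles of $\BA$ and $\BB$ can be exchanged.
\end{proof}

\begin{lemma}\label{lem:trim}
Let $\bzs\in\cS(r,\mu)$, $\bz\in\C^n$, $\BU\BSigma\BV^*=\mathrm{SVD}_r(\G\bz)$ and $\BX'=\BU\BSigma\,\mathrm{Trim}(\BV)^*$. Then
\[
\bzs-\G^*\BX'\in10\,\Gamma\sqrt\tau\,\|\bz-\bzs\|_2\,\cC .
\]
\end{lemma}
\begin{proof}
Write $\BX_\star=\G\bzs$, $\BV'=\mathrm{Trim}(\BV)$ and $\delta=\|\BU\BSigma\BV^*-\BX_\star\|_\fro\le2\|\bz-\bzs\|_2$. The rows of $\bm{W}=\BV_\star\BV_\star^*\BV$ have norm at most $\sqrt\tau$, and
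\[
\|(\BV-\bm{W})\BSigma\|_\fro=\|(\BU\BSigma\BV^*-\BX_\star)(\BI-\BV_\star\BV_\star^*)\|_\fro\le\delta .
\]
Let $\bv,\bv',\bw$ be corresponding rows of $\BV,\BV',\bm{W}$ with $\bv'\ne\bv$, and let $i$ be the first index with $\|\bv_{\le i}\|_2>2\sqrt\tau$. With $\sigma_i=\Sigma_{ii}$, we have $\|(\bv-\bw)\BSigma\|_2\ge\sigma_i\|(\bv-\bw)_{\le i}\|_2\ge\sigma_i\sqrt\tau$. Since $\bv-\bv'=\bv_{\ge i}$,
\[
\|(\bv-\bv')\BSigma\|_2\le\|(\bv-\bw)\BSigma\|_2+\sigma_i\sqrt\tau\le2\|(\bv-\bw)\BSigma\|_2 .
\]
Summing squares over the rows and using the triangle inequality gives $\|\BX'-\BX_\star\|_\fro\le3\delta$. Now
\[
\BX'-\BX_\star=\BU_\star\big[\BU_\star^*(\BX'-\BX_\star)\big]+\big[(\BI-\BU_\star\BU_\star^*)\BU\BSigma\big](\BV')^* .
\]
The two brackets have Frobenius norms at most $3\delta$ and $\delta$, and $\|\BV'\|_{2,\infty}\le2\sqrt\tau$. \Cref{lem:fourier} gives $\G^*(\BX'-\BX_\star)\in5\Gamma\sqrt\tau\,\delta\,\cC$.
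\end{proof}

\begin{lemma}\label{lem:net}
There are sets $\cN_j\subset\cC$, $j\ge0$, with $\cN_0=\{\bm{0}\}$ and $\log|\cN_j|\le C4^j\log^2n$, such that each $\bv\in\cC$ has some $\bg\in\cN_j$ with $\|\bv-\bg\|_\infty\le2^{-j}$.
\end{lemma}
\begin{proof}
Write $\bv$ as the mean of a random atom. By Hoeffding's inequality and a union bound over $t$, the average of $N=\lceil C4^j\log n\rceil$ independent copies is within $2^{-j}$ of $\bv$ with positive probability. There are at most $(8n)^N$ such averages.
\end{proof}

For $\bv\in\cC$, let $N_j(\bv)=\frac1n\#\{t:|v_t|>3\cdot2^{-j}\}$ and $\cJ(\bv)=\{j\ge1:N_j(\bv)\ge\pi_j\}$. By \Cref{lem:net}, each $j\in\cJ(\bv)$ yields a test set $S$ with
\begin{equation}\label{eq:sandwich}
\{t:|v_t|>3\cdot2^{-j}\}\subset S\subset\{t:|v_t|>2^{-j}\}.
\end{equation}

\begin{lemma}\label{lem:tests}
There are absolute constants $C_1,C$ such that the following holds for $m\ge CK\Lambda^3/\theta^2$. Every $\bv\in\cC$ satisfies
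\begin{equation}\label{eq:levels}
\frac1n\|\bv\|_2^2\le\frac{10}K+36\sum_{j\in\cJ(\bv)}4^{-j}N_j(\bv).
\end{equation}
With probability at least $1-n^{-2}$, every test set $S$ receives at least $m|S|/(2n)$ samples, and more than half of its samples have $\xi_i=0$. On this event,
\begin{equation}\label{eq:lower}
\frac1n\|\bv\|_2^2\le\frac{10}K+96\,\Eh|v_t|^2\qquad\text{for all }\bv\in\cC .
\end{equation}
\end{lemma}
\begin{proof}
Fix a test set $S$ of level $j$ and density $p\ge\pi_j$. It receives fewer than $mp/2$ samples with probability at most $e^{-mp/8}$. The sum $\sum_i\mathbf{1}_S(t_i)(1-2\xi_i)$ has mean $\theta mp$ and variance at most $mp$. By Bernstein's inequality it is nonpositive with probability at most $e^{-\theta^2mp/4}$. For large $C_1$, a union bound over $\cN_j$ and $j$ proves the probability claim.

For $x\in[0,1]$ and $J=\lceil\log_4K\rceil$,
\[
x^2\le9\cdot4^{-J}+36\sum_{j=1}^J4^{-j}\mathbf{1}\{x>3\cdot2^{-j}\}.
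\]
Apply this to $|v_t|$ and average over $t$. The levels outside $\cJ(\bv)$ contribute at most $36JC_1\log^2n/(\theta^2m)\le1/K$, because $J=\cO(\Lambda)$. This proves \eqref{eq:levels}. For $j\in\cJ(\bv)$, \eqref{eq:sandwich} gives $N_j(\bv)\le2\,\Eh\mathbf{1}\{|v_t|>2^{-j}\}$ on the event. Since $\sum_j4^{-j}\mathbf{1}\{x>2^{-j}\}\le\frac43x^2$, we obtain \eqref{eq:lower}.
\end{proof}

The term $\alpha r^2$ enters through the next lemma.

\begin{lemma}\label{lem:flags}
If $m\ge CM\Lambda^4$ for a large enough $C$, then with probability at least $1-n^{-2}$,
\[
\ell^2\,\Eh\xi\le2/M\qquad\text{and}\qquad\sup_{\bw\in2\cC}\big|\Eh\,(\xi-\alpha)\phi(w_t)\big|\le7/M .
\]
\end{lemma}
\begin{proof}
Bernstein's inequality gives $\Eh\xi\le2\alpha+1/K$ except with probability $e^{-3m/(8K)}$. The first bound then follows from \eqref{eq:ident}.

Condition on the positions. Let $J=\cO(\Lambda)$ be the least integer with $2^{-J}\le\ell$. Given $\bw$, choose $\bg_j\in\cN_j$ within $2^{-j}$ of $\bw/2$, and write entrywise
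\[
\phi(\bw)=\big[\phi(\bw)-\phi(2\bg_J)\big]+\sum_{j=1}^J\big[\phi(2\bg_j)-\phi(2\bg_{j-1})\big].
\]
The first bracket is at most $2\ell^2$ in modulus, so it contributes at most $2\ell^2(\Eh\xi+\alpha)\le6/M$. The $j$-th increment is at most $6\ell2^{-j}$ in modulus. As $\bw$ varies, it ranges over $\exp(\cO(4^j\log^2n))$ vectors. Each flag has variance at most $\alpha$. By Bernstein's inequality and a union bound, except with probability $n^{-2}/2$, the increments contribute at most an absolute constant times
\[
\sum_{j=1}^J\Big(\frac{\ell\sqrt\alpha\,\log n}{\sqrt m}+\frac{\ell\,2^j\log^2n}{m}\Big)\le\frac{J\log n}{\sqrt{Mm}}+\frac{4\log^2n}{m}.
\]
Here we used $\alpha\ell^2\le1/M$ and $\ell2^J\le2$. For the stated $m$, this contribution is at most $1/M$.
\end{proof}

\subsection{Proof of \texorpdfstring{\Cref{thm:stat}}{Theorem 1} (statistical limit)}
\begin{proof}
Work on the event of \Cref{lem:tests}. Then $\bzs$ is a majority fit. Let $\widehat{\bz}$ be another, with $\bw=\widehat{\bz}-\bzs\ne\bm{0}$, and let $\BV$ hold the right singular vectors of $\G\widehat{\bz}$. Since
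\[
\G\bw=\BU_\star\BU_\star^*(\G\bw)+(\BI-\BU_\star\BU_\star^*)(\G\bw)\BV\BV^*,
\]
\Cref{lem:fourier} gives $\bw\in R\,\cC$ with $R=2\Gamma\sqrt\tau\|\bw\|_2$.

Two strict majorities intersect, so every test set contains a position with $|w_t|\le2\zeta$. By \eqref{eq:sandwich}, every $j\in\cJ(\bw/R)$ therefore satisfies $R2^{-j}<2\zeta$. Now \eqref{eq:levels} yields
\[
\frac{\|\bw\|_2^2}{n}\le\frac{10R^2}{K}+36\cdot\frac43\cdot4\zeta^2=\frac{80\,\Gamma^2\mu r}{K}\cdot\frac{\|\bw\|_2^2}{n}+192\zeta^2\le\frac{\|\bw\|_2^2}{2n}+192\zeta^2 .
\]
Hence $\|\bw\|_2\le20\sqrt n\,\zeta$.
\end{proof}

\subsection{Proofs of \texorpdfstring{\Cref{thm:fast,prop:sq}}{Theorem 2 and Proposition 1} (linear convergence)}
\begin{proof}[Proof of \Cref{thm:fast}]
The hypothesis on $m$ implies those of \Cref{lem:tests,lem:flags}. We work on their events, which are uniform over $\cC$ and so serve all iterations. We argue by induction on $k$. Suppose that $\|\bz_k-\bzs\|_2\le2^{-k}\rho$ and that $k$ meets the condition in \eqref{eq:conv}. Then $\zeta/R\le\theta/K$, and \Cref{lem:trim} gives $\bh:=(\bzs-\bu)/R\in\cC$. For $\bv\in\cC$, define
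\[
D(\bv)=\Eh\big[\phi(y-v_t)-\phi(y-h_t)\big],\qquad \bw=\bh-\bv\in2\cC .
\]

We first bound $D$ from below, using \eqref{eq:huber} and \eqref{eq:ident}. An uncorrupted sample has $|y-h_t|\le\theta/K$, so its term is at least $\phi(w_t)-2/M$. Every term is at least $-\ell|w_t|$. For a flagged sample we bound this below by $-\phi(w_t)-\ell^2/2$. For an additionally corrupted sample we bound it below by $\phi(w_t)-4\ell$. Since $1-2\xi=\theta-2(\xi-\alpha)$, \Cref{lem:flags} gives
\begin{equation}\label{eq:growth}
D(\bv)\ge\Eh(1-2\xi)\phi(w_t)-\frac2M-\frac{\ell^2}{2}\Eh\xi-\frac{4\ell\theta}{K}\ge\theta\,\Eh\phi(w_t)-\frac{21}M .
\end{equation}

Next, $D$ is convex, and its derivative at $\bv$ is $-c(\cdot)$, with $c$ extended real-linearly. The chosen atom maximizes $c$ over $\cC$, so $c(\ba-\bv)\ge c(\bh-\bv)\ge D(\bv)$. Since $\psi$ is $1$-Lipschitz and $\|\ba-\bv\|_\infty\le2$, the next inner iterate $\bv^+$ obeys
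\begin{equation}\label{eq:fw}
D(\bv^+)\le D(\bv)-\frac{c(\ba-\bv)}M+\frac2{M^2}\le\Big(1-\frac1M\Big)D(\bv)+\frac2{M^2}.
\end{equation}
As $D(\bm{0})\le\ell\le1$, the last inner iterate has $D(\bv)\le3/M$. By \eqref{eq:growth} and \eqref{eq:huber}, $\Eh|w_t|^2\le96/(\theta\ell M)=96/K$. Applying \eqref{eq:lower} to $\bw/2$ gives $\|\bw\|_2^2\le10^4n/K$. Finally,
\[
\|\bz_{k+1}-\bzs\|_2^2=R^2\|\bw\|_2^2\le\frac{2\cdot10^6\,\Gamma^2\mu r}{K}\,4^{-k}\rho^2\le4^{-k-1}\rho^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of \Cref{prop:sq}]
Replace $\Eh$ by the expectation $\E$ under $P$ in the definitions of $c$ and $D$. As $\xi$ is independent of $t$, the derivation of \eqref{eq:growth} now gives
\[
0\le\theta\,\E\phi(w_t)\le D':=D(\bv)+3/M.
\]
Estimate $c(\ba)$ with the query $\frac12+\frac1{2\ell}\Re(\overline{a_t}\psi(y-v_t))$. By \eqref{eq:huber} and \eqref{eq:ident},
\[
\E|\psi(y-v_t)|^2\le\alpha\ell^2+2\,\E\phi(w_t)+2/M\le2D'/\theta+3/M .
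\]
Since $m\ge8M/\theta$, each estimate has error at most
\[
\max\Big\{\frac{2\ell}m,\sqrt{\frac{2D'+3/M}{8M}}\Big\}\le\frac14\Big(D'+\frac3M\Big).
\]
The chosen atom loses at most twice this amount, so $c(\ba-\bv)\ge D(\bv)/2-3/M$. The first inequality in \eqref{eq:fw} gives $D(\bv^+)\le(1-\frac1{2M})D(\bv)+5/M^2$. The last inner iterate thus has $D(\bv)\le11/M$, and $\|\bw\|_2^2/n=\E|w_t|^2\le56/K$. The induction closes as before.
\end{proof}

\subsection{The hard instances}\label{sec:instances}
An ordinary comb can be found by trying all periods and offsets. We replace it by a signal concentrated on a random Bohr set of dimension $\Theta(\log r)$. Throughout, $\varepsilon$ and $A$ are fixed and $r$ is large. Set
\[
p=\Big\lceil\frac{20A(A+3)}{\varepsilon}\Big\rceil,\qquad b=\big\lceil(2p)^{20/\varepsilon}\big\rceil,\qquad d=\Big\lfloor\frac{(1-\varepsilon/20)\log r}{\log(2pb)}\Big\rfloor,\qquad\beta=n^{(A+3)/p}\,b^{-d}.
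\]
Then $p$ and $b$ are constants and $d=\Theta(\log n)$. Both $n^{(A+3)/p}$ and $(2p)^d$ are at most $r^{\varepsilon/20}$. Hence
\begin{equation}\label{eq:beta}
(2pb)^d\le r^{1-\varepsilon/20},\qquad\beta\le2pb\,r^{-1+3\varepsilon/20}.
\end{equation}

\noindent\textbf{The envelope.}
Let $F(u)=\frac1b\sum_{|a|<b}(1-|a|/b)\ee(au)$ be the Fej\'er kernel, normalized so that $0\le F\le F(0)=1$. Draw $\bm\omega$ uniformly from $[0,1)^d$, and put
\[
W_t=\prod_{j=1}^dF\big(\omega_j(t-1)\big),\qquad B=\{t\in[n]:W_t^p>n^{-A-3}\}.
\]

\noindent\textbf{The mask.}
The exact values of $W_t$ carry information about $\bm\omega$, so we hide them. Let $s=\lceil32d^2\log n\rceil$. Fix $\chi_1,\dots,\chi_s$ that are pairwise $r^{-3}$-separated modulo $1$ and satisfy $|\frac1s\sum_l\ee(\chi_lk)|\le\frac1{2d}$ for $0<k<n$. A uniformly random choice works with positive probability, by Hoeffding's inequality and a union bound. Let $\gamma_1,\dots,\gamma_s$ be standard complex Gaussians, independent of each other and of $\bm\omega$, and put
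\[
g_t=s^{-1/2}\sum_{l=1}^s\gamma_l\,\ee(\chi_lt),\qquad x_t=W_t^p\,g_t .
\]

\noindent\textbf{The observations.}
Let $H=\lceil(2A+6)\log_2n\rceil+1$. Let $\nu$ be the uniform mixture of the centered circular complex Gaussians of variances $2^{1-j}$, $0\le j<H$. We describe an observation by its unweighted value $y=f/\sqrt{\varsigma_t}$. Under the \emph{null law} $P_0$ and the \emph{planted law} $P_1$, the position $t$ is uniform, and $y$ given $t$ has law
\[
\alpha\nu+(1-\alpha)\delta_0\qquad\text{and}\qquad\alpha\nu+(1-\alpha)\delta_{x_t\mathbf{1}_B(t)},
\]
respectively. The law $P_0$ is admissible for $\bm{0}$. The law $P_1$ is random, since it depends on $(\bm\omega,\bm\gamma)$.

\begin{lemma}\label{lem:valid}
With probability at least $0.98$, the law $P_1$ is admissible for some $\bzs\in\cS(r,2)$ that comes from a sum of undamped exponentials and has $0.1\le\|\bzs\|_2\le n^2$ and $\kappa\le n^{A+4}$.
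\end{lemma}
\begin{proof}
By \eqref{eq:beta}, $\bm{x}$ is a sum of at most $s(2pb)^d\le r$ exponentials. Their frequencies are $\chi_l+\ba\cdot\bm\omega$ with $\ba\in\mathbb{Z}^d$, and their coefficients are at most $\|\bm\gamma\|_2$ in modulus. Two frequencies with different $\ba$ have a difference that is uniform modulo $1$. So all frequencies are $r^{-3}$-separated, except with probability $1/r$. Also $\|\bm\gamma\|_2\le\sqrt n$ except with probability $s/n$, and $|x_1|=|g_1|\ge0.11$ with probability $e^{-0.0121}>0.987$. Assume these three events. In particular $|g_t|\le\sqrt n$ for all $t$.

Delete the terms whose coefficients have modulus below $n^{-A-3}$. Call the result $\bm{x}'$, and let $[\bzs]_t=\sqrt{\varsigma_t}\,x_t'$. Then $\|\bm{x}'-\bm{x}\|_\infty\le rn^{-A-3}$, which gives the bounds on $\|\bzs\|_2$. Admissibility follows from
\[
\sqrt{\varsigma_t}\,|x'_t-x_t\mathbf{1}_B(t)|\le\sqrt n\,(r+\sqrt n)\,n^{-A-3}\le\zeta .
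\]
We have $\G\bzs=\bm{E}_1\bm{D}\bm{E}_2^\top$, where $\bm{D}$ is diagonal and $\bm{E}_i$ is a Vandermonde matrix with $n_i$ rows and unimodular entries. By separation and the geometric sum formula, the off-diagonal moduli in each row of $\bm{E}_i^*\bm{E}_i$ sum to at most $r^3(1+\log r)\le n_i/2$. Its eigenvalues thus lie in $[n_i/2,3n_i/2]$. Consequently the singular vectors of $\G\bzs$ have squared row norms at most $2r/n_i\le4r/n$, and $\kappa\le3\sqrt n\,n^{A+3}\le n^{A+4}$.
\end{proof}

Call a tuple of positions \emph{free} if $\sum_ia_i(t_i-1)=0$ has no nonzero integer solution with all $|a_i|<b$. A free tuple has distinct entries. Given $t_1,\dots,t_j$, scan them in order. \emph{Keep} $t_i$ if it forms a free tuple with those already kept, and \emph{reject} it otherwise.

\begin{lemma}\label{lem:indep}
\leavevmode
\begin{enumerate}[(a)]
\item For $i\le d$ and any $t_1,\dots,t_{i-1}$, at most $r$ values of $t_i$ are rejected.
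\item If $S$ is free, then $\PP(S\subset B)\le\beta^{|S|}$.
\item Let $S$ be a set of at most $d$ positions. Given any $\bm\omega$ with $S\subset B$, the law of $(x_t)_{t\in S}$ is at most $(6H\nu)^{\otimes S}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A rejected $t_i$ satisfies a relation with $a_i\ne0$, and that relation determines it. There are at most $(2b)^d\le r$ coefficient vectors.

(b) We have $\mathbf{1}_B(t)\le n^{(A+3)/p}W_t$. Expand $\prod_{t\in S}F(\omega_j(t-1))$ and integrate over $\omega_j$. By freeness only the product of the constant terms survives, and it equals $b^{-|S|}$. Hence $\E\prod_{t\in S}W_t=b^{-d|S|}$.

(c) The covariance matrix of $(g_t)_{t\in S}$ has unit diagonal and off-diagonal entries of modulus at most $1/(2d)$. Its eigenvalues lie in $[1/2,3/2]$. So the joint density is at most $3^{|S|}$ times that of independent Gaussians of variance $3/2$. Multiplication by $W_t^p$ turns these variances into numbers $v\in(n^{-2A-6},3/2]$. Some component of $\nu$ has variance in $[v,2v]$. The Gaussian density of variance $v$ is at most twice the density of that component, hence at most $2H$ times the density of $\nu$.
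\end{proof}

\subsection{Proofs of \texorpdfstring{\Cref{thm:hard,prop:lowdeg}}{Theorem 3 and Proposition 2} (computational barrier)}

\begin{lemma}\label{lem:query}
Fix a query $q$. Except with probability $r^{-\varepsilon d/4}$ over $(\bm\omega,\bm\gamma)$, the number $P_0q$ is a legal answer to $q$ under $P_1$.
\end{lemma}
\begin{proof}
Let $\bar q=q-P_0q$ and $V_i=\Var_{P_i}(q)$. Define
\[
u(t,y)=|\bar q(t,y)|+|\bar q(t,0)|\le2,\qquad\bar u(t)=\int u(t,y)\,\nu(dy),\qquad Z=\frac1n\sum_{t\in B}u(t,x_t).
\]
Since
\begin{equation}\label{eq:diff}
P_1-P_0=\frac{1-\alpha}n\sum_{t\in B}\big(\delta_{(t,x_t)}-\delta_{(t,0)}\big),
\end{equation}
we have $|P_1q-P_0q|\le Z$. Apply the Cauchy--Schwarz inequality to the two components of $P_0$ to get
\[
\frac1n\sum_t\bar u(t)\le\sqrt{V_0/\alpha}+\sqrt{V_0/(1-\alpha)}\le2\sqrt{V_0/\alpha}.
\]

Write $Z^d$ as an average over independent uniform $t_1,\dots,t_d$. Bound each rejected factor by $2$, and apply \Cref{lem:indep}(b),(c) to the kept ones:
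\[
\E\prod_{i=1}^d\mathbf{1}_B(t_i)u(t_i,x_{t_i})\le\prod_{i=1}^d\Big(6H\beta\,\bar u(t_i)+2\cdot\mathbf{1}\{t_i\text{ is rejected}\}\Big).
\]
The $i$-th factor depends only on $t_1,\dots,t_i$. Average over $t_d,\dots,t_1$ in turn, using \Cref{lem:indep}(a). This gives
\[
(\E Z^d)^{1/d}\le12H\beta\sqrt{\frac{V_0}\alpha}+\frac{2r}n\le\frac{r^{-\varepsilon/4}}4\Big(\sqrt{\frac{V_0}m}+\frac1m\Big).
\]
The last step uses $H\beta\sqrt{m/\alpha}=\cO(r^{-7\varepsilon/20}\log r)$, from \eqref{eq:beta}, and $rm/n\le1/r$. By Markov's inequality, $4Z\le\sqrt{V_0/m}+1/m$ except with probability $r^{-\varepsilon d/4}$.

It remains to pass from $V_0$ to $V_1$. By \eqref{eq:diff},
\[
V_0\le P_0(q-P_1q)^2\le V_1+\frac1n\sum_{t\in B}|q(t,0)-P_1q|\le V_1+2Z .
\]
As $\sqrt{2Z/m}\le Z+\frac1{2m}$, we get $3Z\le\sqrt{V_1/m}+\frac3{2m}$. Thus $Z\le\max\{1/m,\sqrt{V_1/m}\}$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:hard}]
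Choose $c>0$ so that $n^{c\log n}\le r^{\varepsilon d/4}/100$ and $c\log n\le d$ for large $r$. Suppose the algorithm makes at most $n^{c\log n}$ queries. Run it twice with the same coins. In the first run the law is $P_0$ and all answers are exact. In the second the law is $P_1$, and the answer is $P_0q$ when this is legal and $P_1q$ otherwise.

The queries of the first run do not depend on $(\bm\omega,\bm\gamma)$. By \Cref{lem:query} and a union bound, the runs coincide with probability at least $0.99$. By \eqref{eq:weak}, the first run has $\|\widehat{\bz}\|_2\le0.02$ with probability at least $2/3$. By \eqref{eq:weak} and \Cref{lem:valid}, the second has $\|\widehat{\bz}\|_2\ge0.03$ with probability at least $0.98\cdot2/3$. These three probabilities sum to more than $2$, so the three events can occur together. This is a contradiction.
\end{proof}

\begin{proof}[Proof of \Cref{prop:lowdeg}]
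The positions are distinct except with probability $m^2/n=o(1)$; assume they are. Under the null law the values $y_i$ are independent with law $\lambda=\alpha\nu+(1-\alpha)\delta_0$. Take the orthogonal Hoeffding decomposition $Q=\E_0Q+\sum_{1\le|I|\le d}Q_I$. Here $Q_I$ depends on $(y_i)_{i\in I}$ and has $\lambda$-mean zero in each variable.

Given $(\bm\omega,\bm\gamma)$, the planted values are independent with laws $\lambda+(1-\alpha)\mathbf{1}_B(t_i)(\delta_{x_{t_i}}-\delta_0)$. In the expansion of their product, every term with a factor $\lambda$ annihilates $Q_I$. Put $\beta_I=\PP(t_i\in B\text{ for all }i\in I)$, with the positions fixed. \Cref{lem:indep}(c) and the Cauchy--Schwarz inequality give
\[
|\E_1Q_I|\le\beta_I\int|Q_I|\,d(6H\nu+\delta_0)^{\otimes I}\le\beta_I\,(37H^2/\alpha)^{|I|/2}\sqrt{\E_0Q_I^2}.
\]
Therefore $|\E_1Q-\E_0Q|^2\le\Sigma\cdot\Var_0(Q)$, where $\Sigma=\sum_{1\le|I|\le d}\beta_I^2(37H^2/\alpha)^{|I|}$. By \Cref{lem:indep}(a),(b), the mean of $\beta_I^2$ over independent uniform positions is at most $(\beta^2+r/n)^{|I|}$. So the mean of $\Sigma$ is at most
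\[
\exp\big(37H^2m(\beta^2+r/n)/\alpha\big)-1=\cO(r^{-7\varepsilon/10}\log^2r).
\]
By Markov's inequality, $\Sigma\le r^{-\varepsilon/2}$ with probability $1-o(1)$.
\end{proof}

\section{Conclusion}
For incoherent Hankel matrices of arbitrary condition number, about $r$ random samples suffice at any fixed rate below $1/2$ of randomly placed outliers. About $r+\alpha r^2$ samples suffice in polynomial time, and this is optimal among efficient statistical query algorithms up to a factor $r^{o(1)}$. It remains open whether the gap persists for exactly noiseless data or for bounded condition number, and whether it follows from a standard average-case hardness assumption.

\end{document}
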